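# Exact Accumulation Points of Incremental Gradient Algorithms with Nonvanishing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the stepsizes of the incremental gradient algorithm tend to a positive limit, some accumulation point is known to be stationary up to an error proportional to that limit. We ask whether this error can be removed by changing the order of the $K$ partial functions instead of the stepsize. Near a nondegenerate minimizer we determine the best error constant over all sequences of orders, and show that random reshuffling attains it. Under an explicit condition, satisfied by large nondegenerate training sets, the error is exactly zero for all small stepsize limits: almost surely, a bounded run accumulates at an exact local minimizer. Convexity is not needed. For such training sets and stepsizes below a threshold independent of $K$, suitable orders approach the minimizer at a linear rate, which was previously known only in one variable. Finally, for Gaussian linear regression in $n$ variables, the gradient at the limit of the best fixed order has magnitude $\sqrt K\,(K!)^{-1/n}$.

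**Keywords:** incremental gradient methods, random reshuffling, accumulation points, data ordering, iterated function systems

## 1. Introduction

Our subject is the minimization problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^K f_j(x), \tag{1.1}$$

in which the smooth, possibly nonconvex function $f_j$ measures the error of a model on the $j$th training sample. We state the incremental gradient algorithm (IGA) so that the order of the samples is explicit.

**Algorithm 1.1 (IGA).** *Start from $x^0\in\Re^n$. At iteration $i$, take a permutation $\pi^i$ of $\{1,\dots,K\}$, called an order, and set $x^{i+1}=T_{\pi^i}(x^i,\eta_i)$. Here, for any list $\pi=(\pi_1,\dots,\pi_m)$ of distinct indices,*

$$T_\pi(x,\eta):=z^{m+1},\qquad z^1=x,\qquad z^{t+1}=z^t-\eta\nabla f_{\pi_t}(z^t).$$

The classical method has a *fixed order*. Under *random reshuffling* the orders are independent and uniformly distributed. We assume that the stepsizes are positive, are prescribed in advance, and satisfy

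$$\lim_{i\to\infty}\eta_i=\bar\eta>0. \tag{1.2}$$

For bounded iterates, $L$-Lipschitz gradients and stepsizes in a compact subinterval of $(0,2/L)$, Solodov [15] proved that some accumulation point $\bar x$ satisfies

$$\|\nabla f(\bar x)\|\le C\bar\eta. \tag{1.3}$$

His argument applies to any sequence of orders. Luo's example [10] shows that a fixed order can leave a nonzero error. The remedies suggested in [15] are to reduce the stepsize or to merge samples into groups.

Later work has shown that the order affects the size of the error. Random reshuffling with a constant stepsize is analyzed in [12, 16], and its stationary bias in [3]. Orders that balance the partial sums of the gradients improve the bounds by powers of $K$ [9, 13], and matching worst-case lower bounds are given in [2]. These guarantees leave a positive error unless the partial functions have a common stationary point.

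The one exception known to us, and the closest earlier result, is due to Rajput, Lee and Papailiopoulos [14]. For strongly convex problems in *one* variable with Lipschitz second derivatives, they construct orders that approach the minimizer exponentially fast. They also show that this is impossible for certain problems in high dimension.

We pose two questions. (1) If the order varies, when is an *exact* solution among the accumulation points, so that (1.3) holds with $C=0$? (2) If the order is fixed, as in [15], how small does the best numbering of the samples make the error? In the first question one cannot ask for convergence. Since there are finitely many orders, a limit would have to be a fixed point of some $T_\pi(\cdot,\bar\eta)$.

Section 2 treats the first question. Near a nondegenerate minimizer, the rescaled accumulation points fill an explicit convex set, and the position of this set determines the best constant in (1.3) (Theorem 2.1). This leads to a version of (1.3) with $C=0$ for random reshuffling (Theorem 2.2). For large nondegenerate training sets, the phenomenon of [14] occurs in every dimension and for stepsizes that do not shrink with $K$. Even a fixed order then gives an error exponentially small in $\eta K$ (Theorem 2.3). Section 3 answers the second question sharply for Gaussian linear regression, where the best order improves on a typical one by the factor $(K!)^{1/n}$ (Theorem 3.1).

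Several tools are borrowed. The second-order term of a pass through the data is familiar from [5]. Constant-stepsize methods are viewed as iterated function systems in [1]. Proving that a set lies in an attractor by covering it with its own images is a standard device; see [6]. The second moment method of Section 3 is modelled on its use for number partitioning in [8].

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,r)$ is a closed ball, and $\succeq$ is the semidefinite order. The set of accumulation points of $\{x^i\}$ is denoted by $\Lambda$. Two combinatorial results will be needed.

**Lemma 1.1 ([4]).** *Finitely many vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be arranged so that all partial sums have norm at most $d$.*

**Lemma 1.2 ([11]).** *For every permutation $\tau$ there is a constant $C$ such that, for all $K$, at most $C^K$ permutations of $\{1,\dots,K\}$ have no subsequence in the same relative order as $\tau$.*

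## 2. Convergence analysis

In this section the functions $f_j$ have locally Lipschitz Hessians. Given a stationary point $x^*$ of $f$, fix $\rho,M>0$ such that, for all $j$ and all $x,y\in B(x^*,\rho)$,

$$\|\nabla f_j(x)\|\le M,\qquad \|\nabla^2f_j(x)\|\le M,\qquad \|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le M\|x-y\|. \tag{2.1}$$

Put $g_j:=\nabla f_j(x^*)$, $H_j:=\nabla^2f_j(x^*)$ and $H:=\sum_jH_j$. Sums over an index set $J$ are written $g_J$ and $H_J$. For a list $\pi$, define

$$d_\pi:=\sum_{s<t}H_{\pi_t}g_{\pi_s}.$$

We begin by identifying the leading part of the perturbation that is bounded in [15, Proposition 2.1].

**Proposition 2.1.** *Let $\pi$ list a set $J$ of $m$ indices, and let $\eta$ be sufficiently small.*

*(a) For $\|u\|\le R$,*

$$T_\pi(x^*+\eta u,\eta)=x^*+\eta(u-g_J)+\eta^2(d_\pi-H_Ju)+O(\eta^3).$$

*(b) Suppose $H_J\succeq(m\mu/2)I$ with $\mu>0$, and let $r:=\min\{\rho/4,\mu/(16M)\}$. Then $T_\pi(\cdot,\eta)$ has Lipschitz constant $1-\eta m\mu/4$ on $B(x^*,2r)$.*

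*The threshold for $\eta$ and the implied constant depend only on $m,\rho,M,\mu,R$.*

**Proof:** For small $\eta$, all $z^t$ lie within $mM\eta$ of $z^1$, and hence in $B(x^*,\rho)$. In case (a) they lie within $O(\eta)$ of $x^*$, so

$$z^t-x^*=\eta\Big(u-\sum_{s<t}g_{\pi_s}\Big)+O(\eta^2).$$

Substituting this into $\nabla f_{\pi_t}(z^t)=g_{\pi_t}+H_{\pi_t}(z^t-x^*)+O(\eta^2)$ and summing over $t$ gives (a).

In case (b), the Jacobian of $T_\pi$ is the product of the matrices $I-\eta\nabla^2f_{\pi_t}(z^t)$, and $\|\nabla^2f_{\pi_t}(z^t)-H_{\pi_t}\|\le\mu/8+O(\eta)$. Its norm is therefore at most

$$\|I-\eta H_J\|+\eta m\mu/8+O(\eta^2)\le 1-3\eta m\mu/8+O(\eta^2).\qquad\square$$

The next lemma shows how far the order can move $d_\pi$ in a prescribed direction.

**Lemma 2.1.** *For every $J$ and every unit vector $v$, some listing $\pi$ of $J$ satisfies*

$$\langle d_\pi,v\rangle\ge\frac14\sum_{j\in J}|\langle g_j,H_Jv\rangle|-\frac12\sum_{j\in J}\langle H_jg_j,v\rangle-|J|M\|g_J\|.$$

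**Proof:** Let $J':=\{j\in J:\langle g_j,H_Jv\rangle>0\}$ and $J'':=J\setminus J'$. The average of $d_\pi$ over the listings that put $J'$ before $J''$ is

$$H_{J''}g_{J'}+\frac12\Big(H_{J'}g_{J'}+H_{J''}g_{J''}-\sum_{j\in J}H_jg_j\Big)=\frac12\Big(H_Jg_{J'}+H_{J''}g_J-\sum_{j\in J}H_jg_j\Big).$$

Take the inner product with $v$ and use

$$2\langle g_{J'},H_Jv\rangle=\sum_{j\in J}|\langle g_j,H_Jv\rangle|+\langle g_J,H_Jv\rangle.$$

The two terms containing $g_J$ contribute at most $\frac34|J|M\|g_J\|$ in absolute value. □

Random reshuffling enters our proofs only through the following property.

**Lemma 2.2.** *Under random reshuffling and (1.2), almost surely $T_\pi(\Lambda,\bar\eta)\subset\Lambda$ for every order $\pi$.*

**Proof:** Fix an order $\pi$ and an open ball $U$ with rational center and radius. The order $\pi^i$ is independent of the past. By the conditional Borel–Cantelli lemma, almost surely, if $x^i\in U$ infinitely often, then $x^i\in U$ and $\pi^i=\pi$ hold together infinitely often. There are countably many pairs $(U,\pi)$. Hence, almost surely, each $\bar x\in\Lambda$ is the limit of a subsequence along which $\pi^i=\pi$. Along it, $x^{i+1}\to T_\pi(\bar x,\bar\eta)$. □

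Let $P$ be the convex hull of the vectors $d_\pi$ over all $K!$ orders. When $H$ is positive definite, define the compact convex set

$$Q:=\Big\{\int_0^\infty e^{-tH}d(t)\,dt\ \Big|\ d:[0,\infty)\to P\text{ measurable}\Big\}.$$

Constant functions $d$ show that $H^{-1}P\subset Q$. The following theorem says that the rescaled accumulation points approximate $Q$, and that they leave no gaps away from its boundary.

**Theorem 2.1.** *Let $x^*$ be a stationary point at which $H$ is positive definite. There exist $r,\eta_0>0$ and compact sets $\mathcal A_\eta\subset B(x^*,r)$, $0<\eta\le\eta_0$, with the following properties.*

*(a) Let $x^0\in B(x^*,r)$, and let $\eta_i\le\eta_0$ satisfy (1.2). Then $\Lambda\subset\mathcal A_{\bar\eta}$ for every sequence of orders, and $\Lambda=\mathcal A_{\bar\eta}$ almost surely under random reshuffling.*

*(b) As $\eta\to0$, the sets $U_\eta:=(\mathcal A_\eta-x^*)/\eta$ converge to $Q$ in the Hausdorff distance. Each compact subset of $\operatorname{int}Q$ is contained in $U_\eta$ for all small $\eta$.*

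*Consequently, the least value of $\liminf_i\|\nabla f(x^i)\|$ over all sequences of orders is*

$$\big(\operatorname{dist}(0,HQ)+o(1)\big)\,\bar\eta\qquad(\bar\eta\to0),$$

*and random reshuffling attains it almost surely. If $0\in\operatorname{int}Q$, this value is zero for all small $\bar\eta$.*

**Proof:** Choose $\mu>0$ with $H\succeq K\mu I$, and take $r$ from Proposition 2.1. For small $\eta$, each $T_\pi(\cdot,\eta)$ has Lipschitz constant $q:=1-\eta K\mu/4$ on $B(x^*,r)$ and moves $x^*$ by $O(\eta^2)$. Hence there is a constant $R_0$ such that these maps send $B(x^*,R\eta)$ into itself whenever $R_0\le R\le r/\eta$.

By Hutchinson's theorem [7] on finite families of contractions, there is a unique nonempty compact set in $B(x^*,r)$ with

$$\mathcal A_\eta=\bigcup_\pi T_\pi(\mathcal A_\eta,\eta).$$

It lies in $B(x^*,R_0\eta)$. In the setting of (a),

$$\operatorname{dist}(x^{i+1},\mathcal A_{\bar\eta})\le q\operatorname{dist}(x^i,\mathcal A_{\bar\eta})+o(1)\qquad(i\to\infty),$$

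so $\Lambda\subset\mathcal A_{\bar\eta}$.

For every $N$, each $y\in\mathcal A_\eta$ is the image of a point of $\mathcal A_\eta$ under a composition of $N$ of the maps. This composition sends all of $B(x^*,r)$ to within $2rq^N$ of $y$. Therefore

$$\text{a closed set that meets }B(x^*,r)\text{ and is invariant under all }T_\pi(\cdot,\eta)\text{ contains }\mathcal A_\eta. \tag{2.2}$$

Together with Lemma 2.2, this proves (a).

For (b), write $x=x^*+\eta u$. On any fixed ball $\|u\|\le R$ with $R\ge R_0$, the maps become

$$F_\pi(u)=u+\eta(d_\pi-Hu)+O(\eta^2). \tag{2.3}$$

Fix $\tau>0$ and let $N:=\lceil\tau/\eta\rceil$. For a word $w=(\pi^1,\dots,\pi^N)$, put $F_w:=F_{\pi^1}\circ\cdots\circ F_{\pi^N}$, and let $d_w(t):=d_{\pi^k}$ for $(k-1)\eta\le t<k\eta$. Iterating (2.3) gives

$$F_w(u)=e^{-\tau H}u+s_w+O(\eta),\qquad s_w:=\int_0^\tau e^{-tH}d_w(t)\,dt. \tag{2.4}$$

Constants may now depend on $\tau$ and $R$, but not on $w$.

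Define $Q_\tau$ like $Q$, with the integral taken over $[0,\tau]$. Then $s_w\in Q_\tau$, and $Q_\tau\to Q$ as $\tau\to\infty$. Conversely, take a point of $Q_\tau$, given by a function $d$. Draw the $\pi^k$ independently, so that the mean of $d_{\pi^k}$ is the average of $d$ over the $k$th interval. The mean of $s_w$ is then within $O(\eta)$ of the given point, and its variance is $O(\eta)$. Thus every point of $Q_\tau$ is within $O(\sqrt\eta)$ of some $s_w$.

Since $U_\eta=\bigcup_wF_w(U_\eta)$, the Hausdorff distance from $U_\eta$ to $Q_\tau$ is at most $R_0e^{-\tau K\mu}+O(\sqrt\eta)$. Letting $\eta\to0$ and then $\tau\to\infty$ proves the convergence.

Finally, let $E\subset\operatorname{int}Q$ be compact and nonempty. Enlarging $E$, we may assume that it contains a ball $B(c,a)$ with $a>0$. The compact convex sets $e^{-\tau H}c+Q_\tau$ converge to $Q$, so we can fix $\tau$ such that $E\subset e^{-\tau H}c+Q_\tau$. By (2.4), for each $y\in E$ there is a word $w$ with

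$$F_w(u)=y+e^{-\tau H}(u-c)+O(\sqrt\eta),\qquad u\in B(c,a),$$

uniformly in $y$. For small $\eta$, the map $u\mapsto u-e^{\tau H}(F_w(u)-y)$ therefore sends $B(c,a)$ into itself. Brouwer's theorem gives a point $u\in B(c,a)$ with $F_w(u)=y$. Hence $E\subset\bigcup_wF_w(E)$, and

$$\max_{y\in E}\operatorname{dist}(y,U_\eta)\le q^N\max_{y\in E}\operatorname{dist}(y,U_\eta).$$

It follows that $E\subset U_\eta$. The last assertions follow from $\nabla f(x^*+\eta u)=\eta Hu+O(\eta^2)$. □

**Remark 2.1.** The constant $\operatorname{dist}(0,HQ)$ can be positive for strongly convex quadratics in the plane. Let $K$ be even and

$$f_j(x)=\tfrac12\|x\|^2+(-1)^j\big(x_1+\tfrac12x_1x_2\big).$$

Then $x^*=0$, $H=KI$ and $HQ=P$. For every order, the second coordinate of $d_\pi$ is $\frac12\sum_{s<t}(-1)^{\pi_s+\pi_t}=-K/4$. Thus no sequence of orders does better than $(K/4-o(1))\bar\eta$. Since $Q$ depends continuously on the $g_j$ and $H_j$, the obstruction survives small perturbations of the coefficients.

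By Lemma 2.1, a sufficient condition for $0\in\operatorname{int}P$ is

$$\sum_{j=1}^K|\langle g_j,Hv\rangle|>2\sum_{j=1}^K\langle H_jg_j,v\rangle\qquad\text{for all }v\ne0. \tag{2.5}$$

Applying (2.5) to $\pm v$ shows that it makes $H$ nonsingular. It holds in two important cases.

First, suppose that $\|Hv\|\ge K\mu\|v\|$ for all $v$ and that $\sum_jg_jg_j^T\succeq K\mu I$. For unit $v$, the left side of (2.5) is at least $K^2\mu^2/M$ and the right side is at most $2KM^2$. So (2.5) holds once $K>2M^3/\mu^2$. This covers large training sets whose average Hessian and gradient covariance are nondegenerate.

Second, let $f_j(x)=\frac12(\langle a_j,x\rangle-b_j)^2$, with all $\|a_j\|$ equal. Then $H_jg_j=\|a_j\|^2g_j$, so the right side of (2.5) vanishes. The condition holds, with no further restriction on $K$, whenever the rows with nonzero residual span $\Re^n$.

We can now give the exact counterpart of [15, Theorem 2.2].

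**Theorem 2.2.** *Let $D$ be compact, and suppose that (2.5) holds at every stationary point of $f$ in $D$. There is $\eta_0>0$ such that the following holds under random reshuffling and (1.2) with $\bar\eta\le\eta_0$. Almost surely, if $\{x^i\}\subset D$, then some accumulation point $x^*$ is a local minimizer of $f$. In particular,*

$$\nabla f(x^*)=0.$$

**Proof:** Write $\eta=\bar\eta$. By Lemma 2.2, we may assume that $\Lambda\subset D$ is nonempty, compact and invariant under all $T_\pi(\cdot,\eta)$. Let $\bar x$ minimize $f$ on $\Lambda$. As in [15], we have $T_\pi(x,\eta)=x-\eta\nabla f(x)+O(\eta^2)$ uniformly on $D$. Thus, for small $\eta$,

$$f(\bar x)\le f(T_\pi(\bar x,\eta))\le f(\bar x)-\tfrac\eta2\|\nabla f(\bar x)\|^2+O(\eta^3),$$

and so $\|\nabla f(\bar x)\|=O(\eta)$. The stationary points in $D$ are nondegenerate, and hence finite in number. Therefore $\bar x=x^*+\eta u$ for one of them, with $\|u\|\le R$ and $R$ independent of $\eta$.

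Suppose that $H$ has an eigenvalue $-\kappa<0$. Choose a unit eigenvector $v$ with $\langle u,v\rangle\ge0$. Since $0\in\operatorname{int}P$, some order satisfies $\langle d_\pi,v\rangle\ge c$, where $c>0$ depends only on $x^*$. Let $u(t)$ solve

$$u'(t)=d_\pi-Hu(t),\qquad u(0)=u.$$

Then $\langle u(t),v\rangle\ge ct$, while the projection of $u(t)$ on the positive eigenspaces of $H$ stays bounded. Hence $\langle u(t),Hu(t)\rangle\le C-\kappa c^2t^2$. We can therefore fix $\tau$, independently of $\eta$ and $u$, such that

$$\langle u(\tau),Hu(\tau)\rangle\le\langle u,Hu\rangle-1.$$

By Proposition 2.1(a), repeated application of $T_\pi$ is an Euler scheme for this equation with local error $O(\eta^2)$. After $\lceil\tau/\eta\rceil$ applications to $\bar x$, we reach a point $x^*+\eta u(\tau)+O(\eta^2)$ of $\Lambda$. There $f$ is at most $f(\bar x)-\eta^2/2+O(\eta^3)$, which contradicts the choice of $\bar x$ for small $\eta$.

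Thus $H$ is positive definite, and $0\in\operatorname{int}(H^{-1}P)\subset\operatorname{int}Q$. For small $\eta$, Theorem 2.1(b) and (2.2) give $x^*\in\mathcal A_\eta\subset\Lambda$. □

So far the stepsize threshold has been allowed to depend on $K$. In practice $\eta K$ is often large, and a full pass is then far from a gradient step. We handle this case by cutting the pass into balanced groups of bounded size.

**Theorem 2.3.** *Let $x^*$ be a stationary point satisfying (2.1) and*

$$H\succeq K\mu I,\qquad\sum_{j=1}^Kg_jg_j^T\succeq K\mu I. \tag{2.6}$$

*There are positive constants $K_0,\eta_0,r,C$, depending only on $n,\rho,M,\mu$, such that the following hold for $K\ge K_0$, $0<\eta\le\eta_0$ and $q:=e^{-\mu\eta K/4}$.*

*(a) For every $y\in B(x^*,\eta)$ and every $N$, there are $N$ orders with which IGA with constant stepsize $\eta$ satisfies*

$$\|x^N-y\|\le q^N(\|x^0-x^*\|+\eta)\qquad\text{for all }x^0\in B(x^*,r).$$

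*(b) There is a fixed order with which IGA with constant stepsize $\eta$ converges, from every $x^0\in B(x^*,r)$, to a point $\bar x$ satisfying*

$$\|\bar x-x^*\|\le C\eta\,e^{-\mu\eta K/4}.$$

*(c) Under random reshuffling with $\eta_i\to\eta$, almost surely $\Lambda$ either misses $B(x^*,r)$ or contains $B(x^*,\eta)$.*

**Proof:** All constants in this proof depend only on $n,\rho,M,\mu$. Let $G:=\sum_jg_jg_j^T$, and apply Lemma 1.1 to the triples

$$\big(g_j,\ H_j-H/K,\ g_jg_j^T-G/K\big).$$

After renumbering, the sum of each component over any interval of indices has norm at most a constant $c_1$.

For an integer $m$ to be chosen and $K\ge m$, cut the indices into consecutive intervals $J_1,\dots,J_p$ with $m\le|J_k|<2m$. Put $S_k:=g_{J_1}+\dots+g_{J_k}$. Then $\|S_k\|\le c_1$ and $S_0=S_p=0$. If $m\ge2c_1/\mu$, each $J=J_k$ satisfies

$$H_J\succeq\tfrac12|J|\mu I,\qquad\sum_{j\in J}g_jg_j^T\succeq\tfrac12|J|\mu I.$$

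For unit $v$ it follows that

$$\sum_{j\in J}|\langle g_j,H_Jv\rangle|\ge\frac{\sum_{j\in J}\langle g_j,H_Jv\rangle^2}{M\|H_Jv\|}\ge\frac{m^2\mu^2}{4M}.$$

For a listing $\pi$ of $J_k$, put $V_\pi(u):=d_\pi-H_{J_k}(u-S_{k-1})$. Lemma 2.1 gives

$$\max_\pi\langle V_\pi(u),v\rangle\ge\frac{m^2\mu^2}{16M}-c_2m\qquad(\|u\|\le1,\ \|v\|=1), \tag{2.7}$$

with $c_2$ independent of $m$. Fix $m\ge 2c_1/\mu$ so large that the right side is at least $1$, and set $K_0:=m$.

For a listing $\pi$ of $J_k$, define $F_\pi$ by

$$T_\pi\big(x^*+\eta(u-S_{k-1}),\eta\big)=x^*+\eta\big(F_\pi(u)-S_k\big).$$

Proposition 2.1(a) gives $F_\pi(u)=u+\eta V_\pi(u)+O(\eta^2)$ for $\|u\|\le2$. We claim that, for small $\eta$ and each $k$,

$$B(0,1)\subset\bigcup_{\pi\text{ lists }J_k}F_\pi(B(0,1)). \tag{2.8}$$

Let $\|u\|\le1$. By (2.7), we can choose $\pi$ with $\langle V_\pi(u),u\rangle\ge\|u\|$. The map $u'\mapsto u+u'-F_\pi(u')$ sends a ball of radius $O(\eta)$ about $u$ into itself, and so has a fixed point $u'$. Then $F_\pi(u')=u$ and $u'=u-\eta V_\pi(u)+O(\eta^2)$. Consequently,

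$$\|u'\|^2\le\|u\|^2-2\eta\|u\|+O(\eta^2)\le1-2\eta+O(\eta^2)\le1.$$

This proves (2.8).

Take $r$ from Proposition 2.1(b), and require $\eta c_1\le r$. Then $F_\pi$ has Lipschitz constant $1-\eta|J_k|\mu/4$ on $B(0,r/\eta)$. As $F_\pi(0)=O(\eta)$, there is a constant $R_0\ge1$ such that $F_\pi$ maps $B(0,R)$ into itself whenever $R_0\le R\le r/\eta$. We also require $R_0\eta\le r$.

Call an order *admissible* if it lists $J_1,\dots,J_p$ in succession, with an arbitrary arrangement inside each interval. Since $S_0=S_p=0$, composing the $p$ group maps shows the following. For admissible $\pi$, the map $T_\pi(\cdot,\eta)$ sends $B(x^*,r)$ and $B(x^*,R_0\eta)$ into themselves and has Lipschitz constant $q$ there. Moreover,

$$B(x^*,\eta)\subset\bigcup_{\pi\text{ admissible}}T_\pi(B(x^*,\eta),\eta). \tag{2.9}$$

Applying (2.9) $N$ times gives a point $y^0\in B(x^*,\eta)$ and $N$ admissible orders that carry $y^0$ exactly to $y$. With these orders, $\|x^N-y\|\le q^N\|x^0-y^0\|$. This proves (a).

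For (b), choose an admissible $\pi$ and $y^0\in B(x^*,\eta)$ with $T_\pi(y^0,\eta)=x^*$. The iterates converge to the fixed point $\bar x$ of $T_\pi(\cdot,\eta)$, which lies in $B(x^*,R_0\eta)$. Hence

$$\|\bar x-x^*\|=\|T_\pi(\bar x,\eta)-T_\pi(y^0,\eta)\|\le q(R_0+1)\eta.$$

Finally, by (a), a closed set that meets $B(x^*,r)$ and is invariant under all $T_\pi(\cdot,\eta)$ contains $B(x^*,\eta)$. Lemma 2.2 now gives (c). □

**Remark 2.2.** In contrast with (1.3), the bound in (b) improves as the stepsize grows beyond $4/(\mu K)$. Remark 2.1 shows that the second inequality in (2.6) cannot be omitted, however large $K$ is.

## 3. Accuracy of the best fixed order

We now determine the error of the best fixed order for a linear network. Let

$$f_j(x)=\tfrac12(\langle a_j,x\rangle-b_j)^2,\qquad b_j=\langle a_j,x^\circ\rangle+\xi_j,$$

where $x^\circ$ is fixed, and the $a_j\in\Re^n$ and $\xi_j\in\Re$ are independent and standard Gaussian. Fix $n$ and $\gamma>0$, take the constant stepsize $\eta=\gamma/K$, and let $K\to\infty$. The Lipschitz constant of $\nabla f$ is asymptotic to $K$, so the stepsizes of [15] correspond to $\gamma<2$. Below, $K$ is large, and $c,C$ denote positive constants independent of $K$ and of the orders.

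Let $A$ be the matrix with rows $a_j^T$, so that $H=A^TA$, and let $\Pi:=I-AH^{-1}A^T$. The residual vector $b-Ax^*$ at the minimizer is $\Pi\xi$. Let $R^\pi$ be the product of all the factors $I-\eta a_ja_j^T$, with those that come later in $\pi$ on the left. Let $R_j^\pi$ be the product of the factors that come after $j$.

We work on the event

$$\Omega:=\big\{\|H/K-I\|\le\tfrac12,\ \ \eta\|a_j\|^2\le\tfrac12\text{ for all }j\big\},$$

whose complement has probability at most $e^{-cK}$. On $\Omega$, every product of distinct factors has its singular values in $[e^{-3n\gamma},1]$, because $1-t\ge e^{-2t}$ for $0\le t\le\frac12$. Also $\|R^\pi\|<1$, because the $a_j$ span $\Re^n$. Since

$$T_\pi(x,\eta)-x^*=R^\pi(x-x^*)+\eta\sum_jR_j^\pi a_j(\Pi\xi)_j,$$

IGA with the fixed order $\pi$ converges from every starting point to the same limit $\bar x_\pi$.

Let $X_\pi$ be the $n\times K$ matrix whose $j$th column is $K^{-1/2}R_j^\pi a_j$. Then, on $\Omega$,

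$$Y_\pi:=\frac{\nabla f(\bar x_\pi)}{\sqrt K}=\eta H(I-R^\pi)^{-1}X_\pi\Pi\xi,\qquad\|X_\pi\Pi\xi\|\le C\|Y_\pi\|,\qquad\|X_\pi\|\le C. \tag{3.1}$$

Given $A$, the vectors $Y_\pi$ are jointly Gaussian and centered. We first show that two typical orders give nearly independent errors. Put

$$s^2:=\frac\gamma2\coth\frac\gamma2-1>0.$$

**Lemma 3.1.** *Let $\pi,\sigma$ be uniform orders, independent of each other and of the data. For each $\theta>0$ there is $c>0$ such that, outside an event of probability $e^{-cK}$, the event $\Omega$ holds and the covariance of $(Y_\pi,Y_\sigma)$ given $A,\pi,\sigma$ is within $\theta$ of $s^2I$.*

**Proof:** Fix a large integer $\ell$. Cut each order into $\ell$ segments of nearly equal length, numbered from the end. Intersecting the segments of $\pi$ with those of $\sigma$ gives $\ell^2$ cells. By the hypergeometric tail bound and Bernstein's inequality, outside an event of probability $e^{-cK}$ every cell satisfies

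$$\Big\|K^{-1}\sum_{j\in\text{cell}}a_ja_j^T-\ell^{-2}I\Big\|\le\ell^{-3}.$$

On each segment we then have $\eta\sum a_ja_j^T=(\gamma/\ell)I+O(\ell^{-2})$ and $\eta\sum\|a_j\|^2=O(1/\ell)$. The product of the factors over a segment is therefore $(1-\gamma/\ell)I+O(\ell^{-2})$, and over part of a segment it is $I+O(1/\ell)$. Thus $R_j^\pi=e^{-\gamma k/\ell}I+O(1/\ell)$ on the $k$th segment of $\pi$, and likewise for $\sigma$.

Let $m_1:=\int_0^1e^{-\gamma t}dt$ and $m_2:=\int_0^1e^{-2\gamma t}dt$. Summing over the cells gives, up to errors $O(1/\ell)$,

$$X_\pi X_\pi^T=m_2I,\quad X_\pi X_\sigma^T=m_1^2I,\quad \frac{X_\pi A}{\sqrt K}=m_1I,\quad\frac HK=I,\quad\eta H(I-R^\pi)^{-1}=\frac I{m_1}.$$

The same relations hold with $\pi$ and $\sigma$ exchanged. By (3.1), the covariance is $(m_2/m_1^2-1)I+O(1/\ell)$. Finally, $m_2/m_1^2-1=s^2$. □

Exponentially rare pairs of orders cannot simply be discarded, since we shall consider events of probability about $1/K!$. To control them, we use an elementary estimate for polynomials.

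**Lemma 3.2.** *Let $p$ be a polynomial on $\Re^N$ of degree at most $d$ in each variable, and let $\zeta$ be standard Gaussian. For every $y\in[-1,1]^N$,*

$$\mathbb E|p(\zeta)|^{-1/(2d)}\le C_d^N|p(y)|^{-1/(2d)}.$$

**Proof:** Let $N=1$. For every complex $z$,

$$\frac{|y-z|}{|\zeta-z|}\le1+\frac{1+|\zeta|}{|\zeta-\operatorname{Re}z|}.$$

The moment of order $1/2$ of the right side is bounded uniformly in $z$. Factor $p$ into linear terms and apply Hölder's inequality. For general $N$, replace the coordinates of $\zeta$ by those of $y$ one at a time. □

Put $k:=32n$. Call a pair $(\pi,\sigma)$ *rich* if there are $2k$ indices that occur in $\pi$ in the order $j_1,j_1',\dots,j_k,j_k'$ and in $\sigma$ in the order $j_1',j_1,\dots,j_k',j_k$. By Lemma 1.2, for each $\pi$ at most $C^K$ orders $\sigma$ fail to form a rich pair with it. Define

$$\alpha_\pi:=\min_{\|u\|=1}\|\Pi X_\pi^Tu\|,\qquad\beta_{\pi\sigma}:=\min_{\|u\|^2+\|v\|^2=1}\|\Pi(X_\pi^Tu+X_\sigma^Tv)\|.$$

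Bounding Gaussian densities and using (3.1), we obtain on $\Omega$, for every $\delta>0$,

$$\Pr(\|Y_\pi\|\le\delta\mid A)\le C\frac{\delta^n}{\alpha_\pi^n},\qquad\Pr(\|Y_\pi\|\le\delta,\ \|Y_\sigma\|\le\delta\mid A)\le C\frac{\delta^{2n}}{\beta_{\pi\sigma}^{2n}}. \tag{3.2}$$

**Proposition 3.1.** *For every rich pair, $\mathbb E[\beta_{\pi\sigma}^{-4n};\Omega]\le K^C$. For every order, $\mathbb E[\alpha_\pi^{-4n};\Omega]\le K^C$.*

**Proof:** Suppose that $\Omega$ holds and $\beta_{\pi\sigma}\le t\le1$. Then there are a unit vector $(u,v)$ and a vector $w$, with $\|w\|\le C$, such that

$$\|X_\pi^Tu+X_\sigma^Tv-K^{-1/2}Aw\|\le t.$$

Move $(u,v,w)$ to a nearest point of a fixed $t$-net of this parameter set. The net can be chosen with at most $Ct^{-3n}$ points. At the new point,

$$\varphi_j:=\langle u,R_j^\pi a_j\rangle+\langle v,R_j^\sigma a_j\rangle-\langle w,a_j\rangle\quad\text{satisfies}\quad|\varphi_j|\le C\sqrt K\,t\quad\text{for all }j. \tag{3.3}$$

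Fix a point of the net. We may assume $\|u\|\ge\frac12$. Otherwise, exchange $\pi$ with $\sigma$, $u$ with $v$, and each $j_l$ with $j_l'$.

Reveal first all rows outside the $2k$ distinguished indices, and then the pairs $(a_{j_l},a_{j_l'})$ for $l=k,k-1,\dots,1$. Write $(a,a')$ for the pair revealed at stage $l$. The matrix $R_{j_l}^\sigma$ is known before that stage. On the other hand,

$$R_{j_l}^\pi=B_1(I-\eta a'a'^T)B_2,$$

where the products $B_1,B_2$ are also known before that stage. So $\varphi_{j_l}$ is a polynomial in $(a,a')$, of degree at most two in each variable, and

$$\varphi_{j_l}(a,a')-\varphi_{j_l}(a,0)=-\eta\langle B_1^Tu,a'\rangle\langle B_2^Ta',a\rangle.$$

If $B_1$ or $B_2$ has a singular value below $e^{-3n\gamma}$, then $\Omega$ fails. Otherwise, take the unit vector $a'$ along $B_1^Tu$ and the unit vector $a$ along $B_2^Ta'$. One of the two values on the left then has modulus at least $c\eta$. By Lemma 3.2 and Markov's inequality, the conditional probability that $|\varphi_{j_l}|\le C\sqrt K\,t$ is at most $C(K^{3/2}t)^{1/4}$.

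Multiplying over the $32n$ stages and summing over the net gives

$$\Pr(\Omega,\ \beta_{\pi\sigma}\le t)\le Ct^{-3n}(K^{3/2}t)^{8n}=CK^{12n}t^{5n}.$$

Integration in $t$ proves the first assertion. The second follows because $\alpha_\pi\ge\beta_{\pi\sigma}$, and every $\pi$ belongs to a rich pair when $K\ge2k$. □

For the remaining pairs, a small gain over the one-point bound in (3.2) will suffice.

**Proposition 3.2.** *Let $\nu:=1/(16n+8)$. For all $\pi\ne\sigma$ and $\delta>0$,*

$$\Pr(\Omega,\ \|Y_\pi\|\le\delta,\ \|Y_\sigma\|\le\delta)\le C^K\delta^{n+\nu}.$$

**Proof:** Let $e_1,\dots,e_n$ be the coordinate vectors, and put $W:=[X_\pi^T,\ X_\sigma^Te_1]$. Choose disjoint index sets $J_1,\dots,J_n$, with $|J_1|=3$ and $|J_l|=2$ for $l\ge2$, such that $\pi$ and $\sigma$ order $J_1$ differently. Let $p(A)$ be the minor of $[A,\ \sqrt K\,W]$ on these $2n+1$ rows. It is a polynomial of degree at most $4n+2$ in each entry of $A$.

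Evaluate $p$ at the matrix $A_0$ with $a_j=e_l$ for $j\in J_l$ and all other rows zero. The minor splits into $n$ blocks. Each block with $l\ge2$ has determinant $\pm\eta$. The first block has rows

$$(1,\ \omega^{h_j},\ \omega^{h_j'}),\qquad j\in J_1,$$

where $\omega=1-\eta$ and $(h_j),(h_j')$ are different arrangements of $0,1,2$.

If this block were singular for some $0<\omega<1$, an affine map of the line would permute $\{1,\omega,\omega^2\}$ nontrivially. Such a map must be a reflection, which would force $1+\omega^2=2\omega$. This is false. The determinant is therefore one of finitely many nonzero polynomials in $\eta$. Hence $|p(A_0)|\ge K^{-C}$, and Lemma 3.2 gives

$$\mathbb E|p(A)|^{-2\nu}\le C^K. \tag{3.4}$$

By the Schur complement and Cauchy–Binet formulas, on $\Omega$ we have

$$\det(W^T\Pi W)=\frac{\det([A,W]^T[A,W])}{\det H}\ge K^{-C}p(A)^2.$$

This is the covariance determinant of the $(n+1)$-dimensional Gaussian vector $W^T\Pi\xi$. By (3.1) and (3.2), the conditional probability that $\|Y_\pi\|\le\delta$ and $\|Y_\sigma\|\le\delta$ is at most

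$$K^C\min\big\{\delta^n\alpha_\pi^{-n},\ \delta^{n+1}|p(A)|^{-1}\big\}\le K^C\delta^{n+\nu}\alpha_\pi^{-n(1-\nu)}|p(A)|^{-\nu}.$$

Now take expectations, using the Cauchy–Schwarz inequality, Proposition 3.1 and (3.4). □

**Theorem 3.1.** *Fix $\lambda>0$, and let*

$$\varepsilon_K(\lambda):=s\sqrt{2K}\left(\frac{\lambda\,\Gamma(1+n/2)}{K!}\right)^{1/n}.$$

*With probability tending to one, IGA converges for every fixed order, and*

$$\frac\lambda{1+\lambda}-o(1)\ \le\ \Pr\Big(\min_\pi\|\nabla f(\bar x_\pi)\|\le\varepsilon_K(\lambda)\Big)\ \le\ \lambda+o(1).$$

*In particular, the ratio of $\min_\pi\|\nabla f(\bar x_\pi)\|$ to $\sqrt K\,(K!)^{-1/n}$ is bounded away from zero and infinity in probability.*

**Proof:** Put $\delta:=\varepsilon_K(\lambda)/\sqrt K$. A centered Gaussian vector in $\Re^n$ with covariance $s^2I$ lies in $B(0,\delta)$ with probability $(\lambda+o(1))/K!$. Let $Z$ be the number of orders with $\|Y_\pi\|\le\delta$, and set $Z=0$ outside $\Omega$.

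Write $\mathbb EZ$ as $K!$ times the corresponding probability for a uniform order. Outside the exceptional event of Lemma 3.1, the contribution is $\lambda(1+O(\theta))+o(1)$. By (3.2), Proposition 3.1 and the Cauchy–Schwarz inequality, the exceptional event contributes at most $K!\,\delta^nK^Ce^{-cK}=o(1)$. Since $\theta$ is arbitrary, $\mathbb EZ\to\lambda$.

Next consider $\mathbb E[Z(Z-1)]$, which is a sum over pairs $\pi\ne\sigma$. The same argument, with the second bound in (3.2), shows that the rich pairs contribute at most

$$\lambda^2(1+O(\theta))+o(1)+(K!)^2\delta^{2n}K^Ce^{-cK}.$$

The last term tends to zero. By Lemma 1.2 and Proposition 3.2, the other pairs contribute at most

$$K!\,C^K\delta^{n+\nu}=O(C^K\delta^\nu).$$

This also tends to zero, because $\log(1/\delta)\sim(K\log K)/n$. Hence $\limsup\mathbb EZ^2\le\lambda+\lambda^2$. The theorem follows from $\Pr(\Omega)\to1$ and

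$$\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\le\Pr(Z>0)\le\mathbb EZ.\qquad\square$$

For comparison, Lemma 3.1 shows that an order chosen without looking at the data leaves a gradient of magnitude $\sqrt K$.

## 4. Concluding remarks

The error associated with a nonvanishing stepsize depends decisively on the order of the samples. Under (2.5) and for small stepsize limits, a bounded run of random reshuffling almost surely has an exact local minimizer as an accumulation point. Near a nondegenerate minimizer, the best asymptotic constant in (1.3) is $\operatorname{dist}(0,HQ)$. A well-chosen fixed order gives an error exponentially small in $\eta K$ under (2.6), and an error of magnitude $\sqrt K\,(K!)^{-1/n}$ in Gaussian regression.

These results describe what IGA can reach; they do not provide a faster solver. The orders in Theorem 2.3 are constructed backward from the target, Theorem 3.1 is an existence statement, and Theorem 2.2 does not bound the waiting time. When $0$ lies on the boundary of $Q$, we have shown only that the error is $o(\bar\eta)$.
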